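\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\GELU}{GELU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}

\title{On the Price of Width and Depth for General Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2017 Lu, Pu, Wang, Hu and Wang asked how deep a narrow network has to be in order to approximate a wide one \cite{Lu}.

For a ReLU-network of width $N$ and depth $L$, the upper bounds of Vardi, Yehudai and Shamir \cite{VYS} and of Holstermann \cite{Hol} either depend on the accuracy and the coefficients or are at least of order $N^L$. Holstermann identified the coefficients as the obstacle to exporting such results to other activation functions.

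Is there a bound for other activation functions that depends on the architecture alone? What is the correct exponent? Does it help if the new network may choose its own activation functions?

We show that for almost every GELU-network, the least depth at which networks of width $w$ approximate it arbitrarily well lies between $(N/8w)^L$ and $(14N/w)^L$. This holds for every $L$ and $2n_0+4\le w\le N/12$, where $n_0$ is the input dimension. If the activation function of the wide network is analytic and satisfies no algebraic differential equation, then for $n_0\ge2$ the lower bound holds against all tame activation functions and all tame Kolmogorov--Arnold networks. Moreover, no fixed width allows them to save a single layer. It follows from the same proof that finite superpositions of smooth functions of one variable form an infinite depth hierarchy, whereas the continuous hierarchy collapses by Kolmogorov's theorem.
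\end{abstract}

\tableofcontents

\section{Introduction}

This paper determines what it costs to replace a given network by a narrower one when no restriction is placed on the coefficients. We begin by fixing notation for the given network.

\begin{definition}
A \textit{target network} of width $N\ge2$ and depth $L\geq 1$ with activation function $\rho$ calculates $g\colon[0,1]^{n_0}\to\R$ by
\[
u_1=A_0x+b_0,\qquad u_{\ell+1}=A_\ell\,\rho(u_\ell)+b_\ell\quad(1\le \ell\le L),\qquad g=u_{L+1}.
\]
Here $u_\ell=(u_{\ell,1},\dots,u_{\ell,N})$ for $\ell\le L$, and $\rho$ acts on each component. We call $u_{\ell,j}$ the \textit{input} of the neuron $(\ell,j)$.
\end{definition}

Depth always means the number of hidden layers, and width the size of the largest hidden layer. The quantity we want to calculate is the following.

\begin{definition}
Let $\Sigma$ be a finite set of activation functions. Then $\mathcal D_\Sigma(g,w)$ is the least $T$ such that $g$ is a uniform limit on $[0,1]^{n_0}$ of feedforward networks of depth $T$ and width at most $w$, in which each neuron uses a function from $\Sigma$. It is $\infty$ if there is no such $T$. For $\Sigma=\{\rho\}$ we write $\mathcal D_\rho(g,w)$.
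\end{definition}

Thus $T<\mathcal D_\Sigma(g,w)$ implies that there is an $\varepsilon>0$ such that every network of width $w$ and depth $T$ has error at least $\varepsilon$, whatever its coefficients are.

Lu et al.\ \cite{Lu} proved a polynomial lower bound of small fixed degree for narrowing ReLU-networks and asked whether the truth is polynomial or exponential. Vardi, Yehudai and Shamir \cite{VYS} approximate a ReLU-network with coefficients bounded by $C$, up to $\varepsilon$ on most inputs, with width $O(n_0)$ and depth $O(N^2L^2\ln(CN/\varepsilon))$. They also represent it exactly with width $O(n_0+L)$ and depth $O(N)^L$. Holstermann \cite{Hol} represents compactly supported ReLU-networks exactly with width $2n_0+6$ and depth $O(N^{Ln_0(n_0+1)^2})$. He gives a framework for exporting results to other activation functions, and points out that its dependence on the coefficients stands in the way of exporting this one. For smooth activation functions, the case $L=1$ is treated by Kidger and Lyons \cite{KL} and by Stier \cite{Sti}.

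Our first result shows that the coefficients do not have to be controlled.

\begin{theorem}\label{upper}
Let $\rho$ be continuous and have a nonzero derivative at some point. For every target network and every integer $b\ge1$ we have
\[
\mathcal D_\rho(g,n_0+3b)\le\bigl(2\lceil N/b\rceil\bigr)^L.
\]
\end{theorem}

The construction recalculates a neuron every time it is needed. Our main results say that this cannot be avoided. They apply under an explicit condition on the coefficients.

\begin{definition}
A target network is \textit{nondegenerate} if all minors of all sizes of $A_0,\dots,A_L$ are nonzero and no two of the affine functions $u_{1,j}$ agree up to sign.
\end{definition}

Almost every choice of coefficients is nondegenerate. So is the choice $(A_\ell)_{ij}=1/(i+j)$, $b_\ell=0$.

Let $\varphi(z)=e^{-z^2/2}/\sqrt{2\pi}$ and $\Phi(z)=\int_{-\infty}^z\varphi$. Our first lower bound concerns $\GELU(z)=z\Phi(z)$ \cite{HG}. The narrow network may mix GELU with the other usual activation functions.

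\begin{definition}
An activation function is \textit{standard} if $\R$ splits into finitely many intervals, on each of which it is given by a formula built from real constants, the four arithmetic operations, $\exp$, $\ln$ and at most one occurrence of $\Phi$.
\end{definition}

Examples are GELU, ReLU, Leaky ReLU, ELU, Logistic, $\tanh$, Softplus, Gaussian and SiLU.

\begin{theorem}\label{gelu}
Let $g$ be calculated by a nondegenerate GELU target network and let $\Sigma$ be a finite set of standard activation functions. Then $\mathcal D_\Sigma(g,w)\ge L$ for every $w$, and
\[
\mathcal D_\Sigma(g,w)\ge\Bigl(\frac N{2w}-1\Bigr)^L\qquad\text{if }N>2w.
\]
\end{theorem}

One could still hope that a better activation function, perhaps learned separately for each edge, makes narrow networks efficient. The corresponding model goes back to Kolmogorov \cite{Kol} and has recently been used in practice \cite{KAN}.

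\begin{definition}
A \textit{Kolmogorov--Arnold network} of depth $T$ is a composition $\Psi_T\circ\dots\circ\Psi_0\colon\R^{n_0}\to\R$ of maps of the form
\[
\Psi_\tau(z)_i=\sum_k\psi_{\tau,i,k}(z_k).
\]
The $\psi_{\tau,i,k}\colon\R\to\R$ are its \textit{edge functions}. Its width is the largest of the $T$ intermediate dimensions. A family $\mathcal A$ of functions $\R\to\R$ is \textit{tame} if it is a definable family in some o-minimal expansion of the real field \cite{Dri98}. We define $\mathcal D^{\mathrm{KA}}_{\mathcal A}(g,w)$ like $\mathcal D_\Sigma(g,w)$, using Kolmogorov--Arnold networks with edge functions from $\mathcal A$.
\end{definition}

Ordinary networks are the special case of the edge functions $az+b$ and $a\sigma(z)+b$. These form a tame family for all standard $\sigma$ and for many others, see \cite{Bar}. Splines with a bounded number of free knots and rational functions, both of bounded degree, are tame as well.

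\begin{definition}
A real analytic function $\rho\colon\R\to\R$ is \textit{hypertranscendental} if $z,\rho(z),\rho'(z),\rho''(z),\dots$ are algebraically independent over $\R$.
\end{definition}

By H\"older's theorem on the Gamma function \cite{Hoe}, the tame increasing sigmoid
\[
\rho_0(z)=\Gamma\Bigl(2+\frac1{1+e^{-z}}\Bigr)-1
\]
is hypertranscendental. The property is typical: the analytic functions that lack it form a vector space, so for any analytic $\sigma$ the function $\sigma+\delta\rho_0$ has it for all but at most one $\delta$.

\begin{theorem}\label{tame}
Let $n_0\ge2$ and let $g$ be calculated by a nondegenerate target network with a hypertranscendental activation function. Let $\mathcal A$ be any tame family, which may depend on $g$. Then $\mathcal D^{\mathrm{KA}}_{\mathcal A}(g,w)\ge L$ for every $w$, and
\[
\mathcal D^{\mathrm{KA}}_{\mathcal A}(g,w)\ge\Bigl(\frac N{4w}-\frac32\Bigr)^L\qquad\text{if }N>6w.
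\]
\end{theorem}

Tameness cannot be dropped. Maiorov and Pinkus \cite{MP} constructed an analytic sigmoid for which two hidden layers of width $O(n_0)$ approximate every continuous function. Our upper and lower bounds match up to a constant factor per layer.

\begin{corollary}[Price of Width]\label{price}
Let $\rho$ be GELU, or let $n_0\ge2$ and $\rho$ be tame and hypertranscendental. For every nondegenerate target network and $2n_0+4\le w\le N/12$ we have
\[
\Bigl(\frac N{8w}\Bigr)^L\le\mathcal D_\rho(g,w)\le\Bigl(\frac{14N}w\Bigr)^L.
\]
\end{corollary}

For these activation functions and arbitrary accuracy, this answers the question of \cite{Lu}. For shallow targets the cost is a polynomial in $N/w$ of degree exactly $L$, although the target has only $O(N^2L)$ coefficients. For deep targets it is exponential. We are not aware of an earlier lower bound whose degree in $N$ grows with $L$.

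For exact representations, smoothness can take the place of tameness.

\begin{theorem}[Hierarchy of Smooth Superpositions]\label{smooth}
Let $g$ be as in Theorem~\ref{tame}. Suppose that on some nonempty open set $g$ equals a Kolmogorov--Arnold network of depth $T$ and width $w$ with $C^\infty$ edge functions. Then $T\ge L$. If $N>6w$, then also $T\ge(N/4w-3/2)^L$.
\end{theorem}

With continuous edge functions, depth $1$ and width $2n_0+1$ represent every continuous function \cite{Kol}. For ReLU, two hidden layers represent every network \cite{Bru}, although reducing the depth can require exponential width \cite{Tel,Saf}. In the smooth category, already a target of width $2$ cannot lose one layer at any finite width. Classical work on Hilbert's thirteenth problem produces functions that are not analytic or smooth superpositions at all, see \cite{Ost,Vit}. Beloshapka \cite{Bel} studies a hierarchy in which each sum has two terms. Theorem~\ref{smooth} puts no bound on the number of terms, so it cannot follow from counting them.

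The lower bounds have a common proof strategy. We show that in the limit every target neuron is carried by individual neurons of the new network, and that these have to obey the rules of a pebble game. The counting in Section~\ref{sec:count} is the argument of Tompa \cite{Tom} and of Lengauer and Tarjan \cite{LT}. The work lies in deriving the rules for limits of networks whose coefficients may diverge. That the neurons of an analytic network can be recovered from its exact output was first shown by Fefferman \cite{Fef}, using complex singularities. We use differential forms instead, in the way introduced by Ax \cite{Ax}.

\section{Depth Efficiency}

A recursive evaluation of the target keeps one partial sum per layer, which would make the width grow with $L$. We avoid this by borrowing a register that is in use and restoring it afterwards, as Ben-Or and Cleve do for arithmetic formulas \cite{BC}. Scaling the old content down makes it invisible to the activation function. Similar limits save registers in \cite{BIZ}.

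\begin{proof}[Proof of Theorem~\ref{upper}]
Consider maps of $(x,P,Q)\in\R^{n_0}\times\R^b\times\R^b$ into the same space. Let $\mathcal G_T$ be the closure, under locally uniform convergence, of the set of such maps calculated by $\rho$-networks of depth $T$ and width at most $n_0+3b$. The set $\mathcal G_0$ consists of the affine maps. Since all maps are continuous, $\mathcal G_T\circ\mathcal G_{T'}\subseteq\mathcal G_{T+T'}$.

If $\rho'(\alpha)\ne0$, then $(\rho(\alpha+hz)-\rho(\alpha))/(h\rho'(\alpha))\to z$ locally uniformly as $h\to0$ \cite{KL}. So $n_0+2b$ neurons can store $(x,P,Q)$, and
\begin{equation}\label{step}
(x,P,Q)\mapsto(x,P+B\rho(Q),Q)
\end{equation}
lies in $\mathcal G_1$ for every $b\times b$ matrix $B$.

Put $y_0=x$, $y_\ell=\rho(u_\ell)$, $T_0=0$ and $T_\ell=\lceil N/b\rceil(2T_{\ell-1}+1)$. We claim that for every affine map $B$ with values in $\R^b$, the map that adds $B(y_\ell(x))$ to $P$ and changes nothing else lies in $\mathcal G_{T_\ell}$. By symmetry the same then holds for $Q$.

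This is clear for $\ell=0$. For $\ell\ge1$ let $u$ be a block of $b$ components of $u_\ell$, padded with zeros if necessary. Multiply $Q$ by $\delta>0$, add $u$ to $Q$, apply \eqref{step}, subtract $u$ from $Q$ and divide $Q$ by $\delta$. By induction the resulting map
\[
(x,P,Q)\mapsto(x,P+B\rho(u(x)+\delta Q),Q)
\]
lies in $\mathcal G_{2T_{\ell-1}+1}$, and so does its limit as $\delta\to0$. Going through all blocks and adding a constant proves the claim.

Starting from $(x,0,0)$ we obtain $g$ at depth $T_L$, and induction gives $T_\ell\le(2\lceil N/b\rceil)^\ell-1$.
\end{proof}

\section{Counting Recalculations}\label{sec:count}

This section isolates the combinatorial part of the lower bounds. The set $S_\tau$ below will consist of the target neurons carried by layer $\tau$ of the new network.

\begin{definition}
A \textit{schedule} of length $T$ and width $w$ is a sequence $S_1,\dots,S_T$ of sets of at most $w$ target neurons with the following properties.
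\begin{itemize}
\item[(S1)] Every neuron of layer $L$ lies in some $S_\tau$.
\item[(S2)] If $S_\tau$ contains a neuron of layer $\ell+1\geq 2$, then an earlier set contains a neuron of layer $\ell$.
\end{itemize}
For an interval $I\subseteq\{1,\dots,T\}$ put $S_I=\bigcup_{\tau\in I}S_\tau$. The schedule has \textit{memory $r$} if the following holds for every interval $I$.
\begin{itemize}
\item[(S3)] If $S_I$ contains more than $r$ neurons of layer $\ell+1\geq2$, then it misses at most $r$ neurons of layer $\ell$.
\end{itemize}
\end{definition}

\begin{lemma}\label{count}
Every schedule has length $T\ge L$. If it has memory $r$ and $N>2r$, then
\[
T\ge\Bigl(\frac{N-2r}{r+w}\Bigr)^L.
\]
\end{lemma}

\begin{proof}
The first claim follows from (S1) and (S2). For the second, call $I$ \textit{$\ell$-full} if $S_I$ contains at least $N-r$ neurons of layer $\ell$. The interval $\{1,\dots,T\}$ is $L$-full.

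Go through an $\ell$-full interval from the left, and end a piece as soon as it contains more than $r$ neurons of layer $\ell$. Each completed piece contains at most $r+w$ of them, and the remainder contains at most $r$. Hence there are at least $(N-2r)/(r+w)$ completed pieces. They are disjoint and nonempty, and for $\ell\ge2$ they are $(\ell-1)$-full by (S3). Repeating this for $\ell=L,\dots,1$ gives the bound.
\end{proof}

\section{Hypertranscendental Activation Functions}\label{sec:hyper}

A function of one variable does not change the level curves of its argument. We will show that the level curves of the target neurons cannot be produced in any other way, even in a limit. Throughout this section $g$ is as in Theorem~\ref{tame}. We fix all inputs except $x_1$ and $x_2$.

\subsection{Differential Forms along Level Curves}

Let $K$ be a field of characteristic $0$ with commuting derivations $\partial_1,\partial_2$. Elements killed by both are called \textit{constant}. Let $\Omega_K$ be the space of K\"ahler differentials over a subfield of constants. It is the $K$-vector space spanned by symbols $\dd a$, $a\in K$, subject to the sum and product rules and to $\dd a=0$ on that subfield. Elements are algebraically independent over the subfield exactly when their differentials are linearly independent. In particular, $\dd a$ is in general not a combination of $\dd x_1$ and $\dd x_2$. Linear functionals on $\Omega_K$ correspond to derivations of $K$ over the subfield.

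The derivations act on $\Omega_K$ by the Lie derivatives
\[
\nabla_i(a\,\dd b)=\partial_ia\,\dd b+a\,\dd(\partial_ib),
\]
see \cite{Ax,Ros}. A subspace is \textit{stable} if both operators preserve it. For a \textit{direction} $e\in K^2\setminus\{0\}$ we put $\nabla_e=e_1\nabla_1+e_2\nabla_2$. We call $e$ \textit{tangent} to $v\in K$ if $e_1\partial_1v+e_2\partial_2v=0$.

\begin{definition}
A quotient of stable subspaces is \textit{$e$-finite} if for each of its elements $\xi$ the sequence $\xi,\nabla_e\xi,\nabla_e^2\xi,\dots$ is linearly dependent. A stable subspace $B$ is \textit{filtered by} the directions $e^1,\dots,e^m$ if there are stable subspaces $0=B_0\subseteq\dots\subseteq B_m=B$ such that $B_j/B_{j-1}$ is $e^j$-finite for all $j$.
\end{definition}

The condition on $\xi$ says that $\xi$ lies in a finite-dimensional $\nabla_e$-invariant subspace. It is therefore enough to check it on a spanning set. By intersecting the chain, we see that every stable subspace of $B$ is filtered by the same directions as $B$.

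A \textit{jet along} a nonconstant $v\in K$ is a sequence $y_0,y_1,\ldots\in K$ with $\partial_iy_n=y_{n+1}\partial_iv$. The example to keep in mind is $y_n=\psi^{(n)}(v)$. Its \textit{contact forms} are $\eta_n=\dd y_n-y_{n+1}\dd v$. They satisfy
\begin{equation}\label{contact}
\nabla_i\eta_n=\dd(y_{n+1}\partial_iv)-y_{n+2}\,\partial_iv\,\dd v-y_{n+1}\dd(\partial_iv)=\partial_iv\cdot\eta_{n+1}.
\end{equation}
So they span a stable subspace, which is $e$-finite if $e$ is tangent to $v$.

\subsection{The Target Network}

Fix a point $x^0\in(0,1)^2$. Let $F$ be the fraction field of the formal power series ring $\R[[x-x^0]]$, and take $\Omega_F$ over $\R$. Analytic functions are regarded as elements of $F$. For a nonconstant analytic $u$ let $Z(u)\subseteq\Omega_F$ be the span of the contact forms of the jet $\rho^{(n)}(u)$. The next lemma says that $Z(u)$ remembers the level curves of $u$.

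\begin{lemma}\label{web}
Let $B\subseteq\Omega_F$ be filtered by $e^1,\dots,e^m$. If there is a nonzero linear map $q\colon B\to Z(u)$ that commutes with $\nabla_1$ and $\nabla_2$, then some $e^j$ is tangent to $u$.
\end{lemma}

\begin{proof}
Since $u$ takes all values in an interval and $\rho$ is hypertranscendental, the elements $u,\rho(u),\rho'(u),\dots$ are algebraically independent over $\R$. Hence the contact forms $\eta_n$ are a basis of $Z(u)$.

Let $j$ be minimal with $q(B_j)\ne0$. Then $q(B_j)$ is an image of $B_j/B_{j-1}$ and so is $e^j$-finite. If $e^j$ were not tangent to $u$, then by \eqref{contact} the operator $\nabla_{e^j}$ would increase the largest index occurring in any nonzero element of $Z(u)$. The iterates of this element would be linearly independent, a contradiction.
\end{proof}

Write $\eta_{\ell,j,n}$ for the contact forms of the neuron $(\ell,j)$, and let $Z$ be the span of $\dd x_1$, $\dd x_2$ and all these forms. We define the \textit{slope} of $(\ell,j)$ as $p_{\ell,j}=\partial_2u_{\ell,j}/\partial_1u_{\ell,j}$.

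\begin{lemma}\label{target}
The following statements hold.
\begin{enumerate}
\item Both partial derivatives of every $u_{\ell,j}$ are nonzero in $F$, and the slopes are pairwise distinct.
\item The forms $\dd x_1,\dd x_2,\eta_{\ell,j,n}$ are a basis of $Z$, and $Z$ contains $\dd g$ and all $\dd p_{\ell,j}$.
\item For $1\le\ell<L$ let $c_{ij}$ be the coefficient of $\eta_{\ell,j,1}$ in $\dd p_{\ell+1,i}$. All minors of $(c_{ij})$ of size less than $N$ are nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_\ell$ be the span of $\dd x_1,\dd x_2$ and the contact forms of the first $\ell$ layers. Let $F_\ell$ be the field generated over $\R$ by the $\rho'(u_{m,j})$ with $m\le\ell$. By induction, $Z_\ell$ contains $\dd u_{\ell+1,i}$ and the differentials of all elements of $F_\ell$, and $F_\ell$ contains the partial derivatives of $u_{\ell+1,i}$. This proves the last part of the second statement.

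We prove the first statement and the linear independence layer by layer. For layer $1$ the first statement follows from the minors of $A_0$. Assume it holds for the first $\ell$ layers, and let $u$ be the input of one of their neurons. The sum of $F\dd x_1+F\dd x_2$ and the spaces $Z(u')$ of their other neurons is filtered by $(1,0)$ and directions tangent to the $u'$. None of these is tangent to $u$. By Lemma~\ref{web}, applied to the inclusion map, this sum meets $Z(u)$ only in $0$. So the spanning forms of $Z_\ell$ are independent.

Put $y_j=\rho'(u_{\ell,j})$ and, for $\ell<L$, write $A_\ell=(a_{ij})$. Since $\dd y_j\equiv\eta_{\ell,j,1}$ modulo $Z_{\ell-1}$, the $y_j$ are algebraically independent over $F_{\ell-1}$. We have
\begin{equation}\label{gradient}
\grad u_{\ell+1,i}=\sum_ja_{ij}\,y_j\grad u_{\ell,j}.
\end{equation}
Both components are nonzero linear forms in $y$. So is the determinant of this vector with the gradient of any earlier neuron, because $N\ge2$ and the $p_{\ell,j}$ are distinct. The determinant of two vectors \eqref{gradient} is a quadratic form in $y$. Its coefficient of $y_1y_2$ is a $2\times2$ minor of $A_\ell$ times $\det(\grad u_{\ell,1},\grad u_{\ell,2})$, which is nonzero. This completes the induction.

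For the third statement, \eqref{gradient} gives
\[
c_{ij}=\frac{\partial p_{\ell+1,i}}{\partial y_j}=a_{ij}\,(p_{\ell,j}-p_{\ell+1,i})\,\frac{\partial_1u_{\ell,j}}{\partial_1u_{\ell+1,i}}.
\]
The last factor only scales rows and columns, so we drop it. Consider a minor with row set $R$ and column set $J$, and choose $k\notin J$. The minor is a rational function of the transcendental element $y_k$. As $y_k\to\infty$, every $p_{\ell+1,i}$ tends to $p_{\ell,k}$, so the minor tends to
\[
\det(a_{ij})_{i\in R,\,j\in J}\prod_{j\in J}(p_{\ell,j}-p_{\ell,k})\ne0.\qedhere
\]
\end{proof}

\subsection{Passing to the Limit}

In a convergent sequence of networks the values in the hidden layers need not converge. We therefore treat the whole sequence as one network over a larger field.

\begin{lemma}\label{limit}
Suppose that $g$ is a uniform limit of Kolmogorov--Arnold networks of depth $T$ and width $w$ with edge functions from a tame family, or that $g$ is represented as in Theorem~\ref{smooth}. For a suitable $x^0$ there are a field $H$ with commuting derivations $\partial_1,\partial_2$ and a valuation ring $\OO\subseteq H$ with the following properties.
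\begin{enumerate}
\item The derivations preserve $\OO$. There is a ring homomorphism $\OO\to F$, $h\mapsto\bar h$, that commutes with them and whose kernel is the maximal ideal of $\OO$.
\item Take $\Omega_H$ over $\Q$ and let $\Lambda\subseteq\Omega_H$ be the $\OO$-span of the $\dd b$ with $b\in\OO$. Then
\[
\pi\colon\Lambda\to\Omega_F,\qquad\sum a_i\,\dd b_i\mapsto\sum\bar a_i\,\dd\bar b_i\qquad(a_i,b_i\in\OO)
\]
is well defined.
\item There are elements of $H$, called nodes, in layers $0,\dots,T+1$. Layer $0$ consists of $x_1,x_2$, each of the layers $1,\dots,T$ has at most $w$ nodes, and the last layer consists of one $f\in\OO$ with $\bar f=g$. Every node of layer $\tau+1$ is a finite sum of constants and of first members $y_0$ of jets along nonconstant nodes of layer $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an exact smooth representation take $x^0$ in the open set and $H=\OO=F$, and replace all functions by their Taylor series.

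Now consider the tame case. A pointwise limit of functions from a definable family is definable \cite{MS,Dri05}, so $g$ is definable. By definable choice there is a definable family of networks $f_t$ with $\|f_t-g\|_\infty<1/t$. We pass to the countable language generated by the field operations, $g$ and the edge functions of this family, and from now on allow no further parameters. Choose $x^0$ outside the countably many definable subsets of $\R^2$ with empty interior.

Call $U\times(t_0,\infty)$ a \textit{box} if $U$ is a disc around $x^0$. By cell decomposition \cite{Dri98}, every definable subset of $\R^3$ contains a box or is disjoint from one, and every definable function is $C^n$ on some box, for each $n$. Let $H$ consist of the definable functions $h(x,t)$, where two are identified if they agree on a box. This is a real closed field, and the partial derivatives in $x_1,x_2$ act on it. Let $K\subseteq H$ be the subfield of functions independent of $t$. Taylor expansion at $x^0$ embeds $K$ into $F$.

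Let $\OO$ consist of those $h$ for which $h(x^0,t)$ stays bounded as $t\to\infty$. For such $h$ the limit $\bar h(x)=\lim_th(x,t)$ exists near $x^0$ and lies in $K$, and it is zero exactly when it vanishes at $x^0$. Thus $\OO=K\oplus\mathfrak m$, where $\mathfrak m$ is the maximal ideal. For the first property it remains to show $\partial_i\mathfrak m\subseteq\mathfrak m$. If $\partial_ih\notin\mathfrak m$, then $\partial_ih\ge\delta$ or $\partial_ih\le-\delta$ on a box, for some rational $\delta>0$. By the mean value theorem $h(\cdot,t)$ cannot tend to $0$ on a neighborhood of $x^0$, so $h\notin\mathfrak m$.

For the second property suppose $\sum a_i\,\dd b_i=0$. A real closed field with convex valuation ring $K\oplus\mathfrak m$ embeds over $K$, as a valued field, into a field of Hahn series $K((G))$ \cite{Kap}. Any derivation $X$ of $K$ extends to $K((G))$ by acting on the coefficients. We get $\sum a_iXb_i=0$, and the constant term of this equation is $\sum\bar a_iX\bar b_i=0$. As $X$ was arbitrary, $\sum\bar a_i\,\dd\bar b_i$ vanishes in $\Omega_K$ and hence in $\Omega_F$.

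The nodes are the intermediate values of $f_t$. Consider an edge function $\psi_t$ applied to a node $v$. If $v$ is constant, so is $\psi_t(v)$. Otherwise fix $n$. For each $t$ there are only finitely many points at which $\psi_t$ is not $C^n$, and $v$ avoids them on some box. So the $\psi_t^{(n)}(v)$ are elements of $H$ and form a jet along $v$.
\end{proof}

For a nonconstant node $v$ choose a tangent direction $e_v\in\OO^2$ with one entry equal to $1$. We say that $v$ \textit{carries} the target neuron $(\ell,j)$ if $\bar e_v$ is tangent to $u_{\ell,j}$. In that case
\[
p_v\coloneqq\partial_2v/\partial_1v\in\OO\qquad\text{and}\qquad\bar p_v=p_{\ell,j}.
\]
By Lemma~\ref{target} a node carries at most one neuron, and $x_1,x_2$ carry none.

For a set $V$ of nodes let $M(V)\subseteq\Omega_H$ be spanned by $\dd x_1,\dd x_2$, the differentials of all constants, and the contact forms of all jets along nonconstant nodes in $V$. The following lemma is the key step. It shows that cancellation between diverging terms cannot create new level curves.

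\begin{lemma}\label{carry}
Let $\xi\in M(V)\cap\Lambda$. If $\pi\xi$ lies in $Z$ and has a nonzero component in $Z(u_{\ell,j})$, then some node in $V$ carries $(\ell,j)$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_m$ be the nonconstant nodes in $V$. Put $M_{-1}=0$ and $M_k=M(\{v_1,\dots,v_k\})$ for $0\le k\le m$. Put $e^0=(1,0)$ and $e^k=e_{v_k}$. The $M_k$ are stable, and $M_k/M_{k-1}$ is spanned by forms killed by $\nabla_{e^k}$, so it is $e^k$-finite.

Let $B_k$ be the $F$-span of $\pi(M_k\cap\Lambda)$. The operators $\nabla_i$ preserve $\Lambda$ and commute with $\pi$, so $B_k$ is stable. Every $\zeta\in M_k\cap\Lambda$ satisfies a nontrivial relation
\[
\sum_nh_n\nabla_{e^k}^n\zeta\in M_{k-1}.
\]
Since $\OO$ is a valuation ring, we can scale it so that all $h_n$ lie in $\OO$ and one of them equals $1$. The sum then lies in $M_{k-1}\cap\Lambda$. Applying $\pi$ gives a nontrivial relation between the $\nabla_{\bar e^k}^n\pi\zeta$ modulo $B_{k-1}$. Hence $B_m$, and with it $B_m\cap Z$, is filtered by $\bar e^0,\dots,\bar e^m$.

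The projection $Z\to Z(u_{\ell,j})$ commutes with $\nabla_1,\nabla_2$ and does not vanish on $B_m\cap Z$. By Lemma~\ref{web} some $\bar e^k$ is tangent to $u_{\ell,j}$. Here $k\ne0$ because $\partial_1u_{\ell,j}\ne0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{tame} and~\ref{smooth}]
Let $S_\tau$ be the set of neurons carried by the nodes of layer $\tau$, so $|S_\tau|\le w$. For a jet along $v$ we have $\dd y_0=\eta_0+y_1\dd v$. By induction, every node $v$ after layer $0$ satisfies $\dd v\in M(V)$, where $V$ is the set of nodes in earlier layers. As $M(V)$ is stable, it also contains $\dd(\partial_iv)=\nabla_i\dd v$.

\textit{Property (S1).} The form $\pi(\dd f)=\dd g$ has the nonzero coefficient $(A_L)_j$ at $\eta_{L,j,0}$. By Lemma~\ref{carry} the neuron $(L,j)$ is carried in one of the layers $1,\dots,T$.

\textit{Property (S2).} Let $v$ carry $(\ell+1,i)$. Then $\dd p_v\in M(V)\cap\Lambda$ with $V$ as above. The form $\pi(\dd p_v)=\dd p_{\ell+1,i}$ has the coefficient $c_{ij}\ne0$ at $\eta_{\ell,j,1}$. So an earlier node carries $(\ell,j)$.

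\textit{Property (S3) with $r=3w$, for $N>6w$.} Let $V$ be the set of nodes in an interval $I$ of layers, and let $s_k$ be the nodes of its first layer. For $v\in V$, the same induction shows that $\dd v$ is a combination of the $\dd s_k$ modulo $M(V)$. Applying $\nabla_1$ and $\nabla_2$, we see that $\dd p_v$, when it is defined, is a combination modulo $M(V)$ of the at most $3w$ forms
\[
\dd s_k,\qquad\dd(\partial_1s_k),\qquad\dd(\partial_2s_k).
\]
Suppose that $v_i\in V$ carries $(\ell+1,i)$ for each $i$ in a set $R$ of size $3w+1$. Then $\sum_{i\in R}h_i\,\dd p_{v_i}\in M(V)$ for some $h_i\in\OO$, one of which equals $1$. Lemma~\ref{carry} gives
\[
\sum_{i\in R}\bar h_i\,c_{ij}=0\qquad\text{for all }(\ell,j)\notin S_I.
\]
Since $3w+1<N$, Lemma~\ref{target} shows that there are at most $3w$ such $j$.

Both theorems now follow from Lemma~\ref{count}.
\end{proof}

\section{The GELU Activation Function}

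GELU satisfies a differential equation, so Lemma~\ref{web} fails for it. Instead we use that $\Phi$ contains a constant of integration, which can be varied at one argument without being varied at the others. We first construct this variation as a derivation of the field $\R$ and then extend it to diverging coefficients.

\subsection{Derivations of the Real Numbers}

The structure $\R_\Phi=(\R,<,+,\cdot,\exp,\Phi)$ is o-minimal, since it is a reduct of the structure $\R_{\mathcal G,\exp}$ of \cite{DS}. The main step in the next proof is a statement of Ax--Schanuel type for $\Phi$. See \cite{BCFN} for a general theory of such statements.

\begin{lemma}\label{real}
Let $S\subseteq\R$ be countable. There are a subfield $C\supseteq S$ of $\R$ and a point $x\in[0,1]\setminus C$ with the following property. For every $u\in\R\setminus C$ there is a derivation $X_u$ of $\R$ that kills $C$ and $x$ and satisfies, for all $a\in\R$,
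\[
X_ue^a=e^aX_ua,\qquad X_u\Phi(a)=\varphi(a)X_ua+\theta_u(a).
\]
Here $\theta_u(u)=1$, $\theta_u(-u)=-1$ and $\theta_u=0$ elsewhere.
\end{lemma}

\begin{proof}
We may assume $\sqrt{2\pi}\in S$. Choose $x\in[0,1]$ outside the countable definable closure of $S$ in $\R_\Phi$, and extend it to a basis of $\R$ over $S$ with respect to definable closure. Every real number has the form $h(x,\beta)$, where $h$ is definable over $S$ and $\beta$ is a tuple of other basis elements. Such functions are $C^1$ near $(x,\beta)$, and two of them that agree at this point agree near it. So $D(h(x,\beta))=\partial_xh(x,\beta)$ defines a derivation of $\R$. It obeys the chain rule for $\exp$ and $\Phi$, kills $S$ and has $Dx=1$. Let $C$ be its kernel.

Take $\Omega_\R$ over $C$, let $\nabla$ be the Lie derivative of $D$, and put
\[
\omega_a=e^{-a}\dd e^a-\dd a,\qquad\eta_a=\dd\Phi(a)-\varphi(a)\,\dd a.
\]
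Both vanish for $a\in C$. The map $a\mapsto\omega_a$ is additive and $\eta_{-a}=-\eta_a$. Direct calculation gives
\[
\nabla\omega_a=0,\quad\dd\omega_a=0,\quad\nabla\eta_a=D(\Phi(a))\,\omega_{-a^2/2},\quad\dd\eta_a=\varphi(a)\,\dd a\wedge\omega_{-a^2/2}.
\]
Let $W$ be the span of all $\omega_a$.

\textit{Step 1 (Ax \cite{Ax}).} If $b_1,\dots,b_r$ are $\Q$-independent modulo $C$, then the $\omega_{b_i}$ are linearly independent. Indeed, take a shortest relation $\sum c_i\omega_{b_i}=0$ in which one coefficient is $1$. Applying $\nabla$ shows $c_i\in C$. Write $c_i=\sum_jn_{ij}c'_j$ with integers $n_{ij}$ and $\Q$-independent $c'_j\in C$. With $z_j=\exp(\sum_in_{ij}b_i)$ the relation reads $\sum_jc_j'\,\dd z_j/z_j=\dd(\sum_ic_ib_i)$. By \cite[Proposition 4]{Ros}, an equation of this form forces every $z_j$ to be algebraic over $C$. So $Dz_j=0$ and $\sum_in_{ij}b_i\in C$. Thus all $n_{ij}$ vanish, a contradiction.

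\textit{Step 2.} If $a_1,\dots,a_m\in\R\setminus C$ have distinct squares, then the $\eta_{a_i}$ are linearly independent modulo $W$. Otherwise take a counterexample with $m$ minimal, say $\sum c_i\eta_{a_i}\in W$ with $c_1=1$ and all $c_i\neq0$. Applying $\nabla$ again shows $c_i\in C$. Choose $b_1=-a_1^2/2$ and $b_2,\dots,b_r$, together $\Q$-independent modulo $C$, such that
\begin{equation}\label{relation}
\sum_ic_i\eta_{a_i}=\sum_jf_j\,\omega_{b_j}\qquad\text{and}\qquad-a_i^2/2\equiv\sum_jn_{ij}b_j\pmod C
\end{equation}
with $f_j\in\R$ and $n_{ij}\in\Q$. Applying $\nabla$ and using Step 1 gives
\[
f_j-\sum_ic_in_{ij}\Phi(a_i)\in C.
\]
With this, the exterior derivative of \eqref{relation} becomes
\[
\sum_j\zeta_j\wedge\omega_{b_j}=0,\qquad\text{where }\zeta_j=\sum_ic_in_{ij}\eta_{a_i}.
\]
The $\omega_{b_j}$ are independent, so all $\zeta_j$ lie in $W$ by Cartan's lemma. Minimality of $m$ forces $n_{ij}=n_{1j}$ for all $i$. This number is $1$ for $j=1$ and $0$ otherwise. Hence $\zeta_1\wedge\omega_{b_1}=0$, and \eqref{relation} reduces to $\sum_ic_i\eta_{a_i}=f_1\omega_{b_1}$.

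Put $z=a_1^2/2$. We have shown that $a_i^2=2z+\kappa_i$ with distinct $\kappa_i\in C$ and $\kappa_1=0$. Therefore $\dd a_i=\dd z/a_i$ and $\varphi(a_i)=e^{-\kappa_i/2}\varphi(a_1)$. Since $\dd f_1=\sum_ic_i\,\dd\Phi(a_i)$, the reduced relation says
\[
\dd Y=(Y+B)\,\dd z,\qquad\text{where }Y=\frac{f_1}{\varphi(a_1)},\quad B=\sum_i\frac{c_ie^{-\kappa_i/2}}{a_i}.
\]
As $z$ is transcendental over $C$, it follows that $Y$ is an algebraic function of $z$ over $C$ with $Y'-Y=B$.

We compare Puiseux expansions. At a finite point $B$ has order at least $-1/2$, while a pole of $Y$ would give $Y'-Y$ an order less than $-1$. At infinity $Y'-Y$ has the same order as $Y$, and $B$ vanishes. So $Y$ has no poles and vanishes at infinity, which means $Y=0$ and $B=0$. But $B$ has a pole over $z=0$. This contradiction completes Step 2.

The functional on $\Omega_\R$ belonging to $D$ kills $W$ and all $\eta_a$, but not $\dd x$. Together with Step 2, this shows that there is a functional that kills $W$ and $\dd x$ and maps each $\eta_a$ to $\theta_u(a)$. The corresponding derivation is $X_u$.
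\end{proof}

\subsection{Diverging Coefficients}

Let $\mathcal H$ be the Hardy field of germs at $t=\infty$ of functions definable in $\R_\Phi$ with real parameters. Let $\T$ be the field of logarithmic-exponential series in $t$ \cite{DMM}. We use the following known result.

\begin{theorem}[follows from \cite{DS} and \cite{RSS}]\label{embedding}
There is an embedding $\mathcal H\to\T$ of ordered differential fields that fixes $\R$ and commutes with $\exp$.
\end{theorem}

The embedding is constructed in \cite{RSS} for expansions of the real field by $\exp$ and quasianalytic classes, including the multisummable functions. These define $\Phi$, because $(1-\Phi)/\varphi$ is the sum of its $2$-summable asymptotic series at $+\infty$.

We regard $\mathcal H$ as a subfield of $\T$. For $z\in\mathcal H$ we have
\begin{align}
\Phi(z)&=\Phi(a)+\sum_{n\ge1}\frac{\varphi^{(n-1)}(a)}{n!}\,\epsilon^n&&\text{if $z=a+\epsilon$, $a\in\R$, $\epsilon$ infinitesimal,}\label{finite}\\
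\Phi(z)&=\mathbf 1_{z>0}-\varphi(z)\sum_{n\ge0}\frac{(-1)^n(2n-1)!!}{z^{2n+1}}&&\text{if $z$ is infinite.}\label{infinite}
\end{align}
Indeed, in each case both sides have the derivative $\varphi(z)z'$ and differ by an infinitesimal, and the constant field of $\T$ is $\R$.

We recall the structure of $\T$ from \cite{DMM}. Let $\lambda$ be the $m$-fold iterated logarithm of $t$. Start with the Laurent series $K_0=\R((\lambda^{-1}))$ and $P_0=\lambda\R[\lambda]$. Let $K_{n+1}$ consist of the series $\sum_{p\in P_n}z_pe^p$ with $z_p\in K_n$ and reverse well-ordered support, and let $P_{n+1}$ consist of those supported on $p>0$. The union $E_m$ of the $K_n$ is a field closed under $\exp$, and $\T$ is the increasing union of the $E_m$. All supports are countable, see also \cite{Est}. So only countably many real numbers occur in the recursive description of an element of $E_m$. We call them its \textit{digits}.

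\begin{lemma}\label{extend}
Each $X=X_u$ extends to a derivation of $E_m$ with the following properties.
\begin{enumerate}
\item It kills every element whose digits lie in $C$, and it maps infinitesimals to infinitesimals.
\item We have $Xe^z=e^zXz$ for all $z\in E_m$.
\item We have $X\Phi(z)=\varphi(z)Xz$ for all $z\in E_m\cap\mathcal H$ that are not infinitely close to $\pm u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ act on the coefficients in $K_0$, and define it on $K_{n+1}$ by
\[
X\sum_pz_pe^p=\sum_p(Xz_p+z_pXp)\,e^p.
\]
By induction this is a derivation that extends the previous one, commutes with sums of summable families and kills elements with digits in $C$. An infinitesimal of $K_{n+1}$ has the form $z_0+\sum_{p<0}z_pe^p$ with $z_0$ infinitesimal in $K_n$, and $X$ preserves this form.

The second property holds for $z\in P_n$ by definition, for real $z$ by Lemma~\ref{real}, and for infinitesimal $z$ by the exponential series. Every $z$ is a finite sum of such elements.

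For infinite $z$, the third property follows by applying $X$ to \eqref{infinite} term by term. For $z=a+\epsilon$ we have $X\varphi^{(n-1)}(a)=\varphi^{(n)}(a)Xa$, so \eqref{finite} gives
\[
X\Phi(z)=X\Phi(a)+(\varphi(z)-\varphi(a))Xa+\varphi(z)X\epsilon=\varphi(z)Xz+\theta_u(a).\qedhere
\]
\end{proof}

We can now construct the schedule.

\begin{proof}[Proof of Theorem~\ref{gelu}]
Restricting to a generic segment in the cube keeps the $u_{1,j}$ nonconstant and distinct up to sign. So we may assume $n_0=1$. Let $g$ be a uniform limit of networks of width $w$ and depth $T$. By passing to a subsequence we fix the design and the activation function of every neuron. Definable choice gives networks $f_t$ of this kind with coefficients in $\mathcal H$ and $\|f_t-g\|_\infty<1/t$.

Let $S$ contain the coefficients of the target, the constants in the formulas for $\Sigma$, and the digits of the coefficients of $f_t$ in every $E_m$ that contains them. Take $C$ and $x$ from Lemma~\ref{real}, and evaluate both networks at $x$. The $u_{\ell,j}$ are now real numbers. For large $t$ each neuron of $f_t$ uses one fixed formula. Hence all intermediate results of $f_t(x)$ are elements of $\mathcal H$, and we choose $m$ such that $E_m$ contains them and the coefficients.

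We claim that the numbers $u_{\ell,j}$ lie outside $C$ and are distinct up to sign. For layer $1$ this follows from $x\notin C$. Suppose it holds for the first $\ell$ layers, and write $X_{\ell,j}=X_{u_{\ell,j}}$. This derivation obeys the chain rule at all neurons of these layers except $(\ell,j)$, so it kills all their inputs. It maps $\GELU(u_{\ell,j})$ to $u_{\ell,j}$ and kills the other outputs of layer $\ell$. Therefore
\begin{equation}\label{jacobian}
X_{\ell,j}\,u_{\ell+1,i}=(A_\ell)_{ij}\,u_{\ell,j}\ne0.
\end{equation}
So $u_{\ell+1,i}$ lies outside $C$ and differs, even up to sign, from all earlier inputs. Since no two rows of $A_\ell$ are proportional, the $u_{\ell+1,i}$ are also distinct up to sign. This proves the claim. Equation \eqref{jacobian} also holds for $\ell=L$, where $u_{L+1}=g(x)$.

We say that a neuron of $f_t$ \textit{carries} $(\ell,j)$ if its formula evaluates $\Phi$ at an argument infinitely close to $\pm u_{\ell,j}$. Let $S_\tau$ be the set of target neurons carried in layer $\tau$. Then $|S_\tau|\le w$. By Lemma~\ref{extend}, $X_{\ell,j}$ kills $x$ and all coefficients, and obeys the chain rule at every neuron that does not carry $(\ell,j)$.

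\textit{Property (S1).} The output $f_t(x)$ is infinitely close to $g(x)$. Since $X_{L,j}$ preserves infinitesimals, \eqref{jacobian} shows that it does not kill the output. So some neuron carries $(L,j)$.

\textit{Property (S2).} Let $v$ be the argument of $\Phi$ in a neuron that carries $(\ell+1,i)$. In the same way $X_{\ell,j}v\ne0$. The element $v$ is calculated from the previous layer without using $\Phi$, so an earlier neuron carries $(\ell,j)$.

\textit{Property (S3) with $r=w$.} Let $s_k$ be the at most $w$ values that enter the first layer of an interval $I$. Suppose that $S_I$ contains $(\ell+1,i)$ for $i\in R$ and misses $(\ell,j)$ for $j\in J$, where $|R|=|J|=w+1$. Let $v_i$ be a corresponding argument of $\Phi$ in $I$. The chain rule gives elements $h_{ik}\in E_m$, independent of $j$, with
\[
X_{\ell,j}v_i=\sum_kh_{ik}\,X_{\ell,j}s_k\qquad\text{for }i\in R,\ j\in J.
\]
So the matrix $(X_{\ell,j}v_i)$ has rank at most $w$. By \eqref{jacobian} it is infinitely close to a real matrix that arises from a square submatrix of $A_\ell$ by multiplying rows and columns with nonzero numbers. Hence it is invertible, a contradiction.

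Lemma~\ref{count} with $r=w$ finishes the proof.
\end{proof}

\section{Width vs Depth}

It remains to put the two sides together.

\begin{proof}[Proof of Corollary~\ref{price}]
For $N\ge12w$, both $N/2w-1$ and $N/4w-3/2$ are at least $N/8w$. So Theorems~\ref{gelu} and~\ref{tame} give the lower bound. For the upper bound apply Theorem~\ref{upper} with $b=\lfloor(w-n_0)/3\rfloor$. From $w\ge2n_0+4$ we get $b\ge w/6$ and thus $\lceil N/b\rceil\le7N/w$.
\end{proof}

The lower bounds have two limitations. First, they provide a positive distance between $g$ and all networks that are too small, but no estimate for it. This distance must be very small in general, because at a prescribed accuracy $\varepsilon$ networks can be narrowed at a cost that is polylogarithmic in $1/\varepsilon$ \cite{VYS,Hol,WWZ}. Corollary~\ref{price} gives the price of removing the dependence on $\varepsilon$ and on the coefficients from such results.

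Second, they do not cover targets with elementary activation functions such as $\tanh$. The identity $e^{a+b}=e^ae^b$ allows the calculation of such a neuron to be spread over many layers, so that no single layer carries it in our sense. We do not know whether $(N/w)^L$ is the correct order in that case.

\end{document}
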